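\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\def\W{\mathbf{W}}
\def\A{\mathbf{A}}
\def\C{\mathbf{C}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\h{\mathbf{h}}
\def\g{\mathbf{g}}
\def\m{\mathbf{m}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\bd{\mathbf{d}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\X{\mathcal{X}}
\def\Orth{\mathcal{O}}
\def\bzeta{\boldsymbol{\zeta}}
\def\bmu{\boldsymbol{\mu}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\lC{\overline{\mathbf{C}}}
\def\ld{\overline{\mathbf{d}}}
\def\diag{\mathrm{diag}}
\def\relu{\mathrm{relu}}
\def\supp{\mathrm{supp}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{ReLU Networks as Systems of Equations:\\ A Short Proof of the Orthant Formulas}
\author{Claude}
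\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chaudhari and Moura expressed the distributions of the activation pattern and of the output of a ReLU network, for Gaussian mixture inputs, through Gaussian integrals over orthants. This paper obtains both formulas from a single identity whose proof is one paragraph long. The network and its masked, affine copy are uniquely solvable systems of equations, and on an orthant they are the same system. The argument needs no partition of the input space and no rank assumption. The second point matters, because the invertibility assumed in the original statements always fails for deep networks. We also determine when the output has a density, and in what sense it is a mixture of truncated Gaussians.
\end{abstract}

\section{Introduction}
Trained neural networks are routinely evaluated on noisy data, and judging their reliability requires knowing what they do to a distribution of inputs. Some methods track moments through the network \cite{bibi,wright}. Others use the fact that a ReLU network is piecewise affine, and compute its output distribution by integrating over polytopes in the input space \cite{krapf,kofnov}. Chaudhari and Moura \cite{cm} replaced these polytopes by orthants. Their main result is a pair of formulas for Gaussian mixture inputs, one for the probability mass function (PMF) of the activation pattern and one for the density of the output \cite[Propositions 1 and 3]{cm}.

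Their derivation has three stages. It identifies the inputs that have a given pattern with a polytope, and then maps that polytope into an orthant to obtain the PMF. For the density, it splits the joint distribution of input and output over the polytopes, rewrites the cumulative distribution function (CDF) piece by piece, and differentiates. The question addressed here is:

\medskip
\textit{Can the orthant formulas be read directly from the equations that define the network, without first describing how the network divides its input space?}
\medskip

They can. The contributions of this paper are the following.
\begin{itemize}
\item We compute the joint law of the pattern and the output in one step (Proposition~\ref{prop:joint}). The only fact used without proof is that an affine image of a Gaussian vector is Gaussian. The two formulas of \cite{cm} are the two marginals of this law (Propositions~\ref{prop:pmf} and~\ref{prop:pdf}).
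\item The proof allows singular covariances, which turn out to be unavoidable. It therefore gives an orthant formula for the output density whenever that density exists (Proposition~\ref{prop:singular}).
\item The remaining result of \cite{cm}, its Proposition 2, describes the output as a mixture of truncated Gaussians. We prove this for countable mixtures, and show that the finite version asserted there is false (Proposition~\ref{prop:trunc}).
\end{itemize}
The proof of the main result is complete at the end of Section~\ref{sec:main} and uses nothing from Section~\ref{sec:beyond}.

\section{Background}
Consider a network with $L\geq 2$ layers of widths $n_1,\dots,n_L\geq 1$, weights $\W_\ell\in\R^{n_\ell\times n_{\ell-1}}$ and biases $\bb_\ell\in\R^{n_\ell}$. On input $\x\in\R^{n_0}$ it computes
\begin{align}
\h_1=\W_1\x+\bb_1,\qquad \h_\ell=\W_\ell\,\relu(\h_{\ell-1})+\bb_\ell\quad(2\leq\ell\leq L),\label{eq:net}
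\end{align}
where $\relu$ replaces negative entries by zero. The output is $\y=\h_L$. We write $\h=(\h_1,\dots,\h_L)$ for the stacked vector and $N=n_1+\dots+n_{L-1}$ for the number of hidden neurons.

\begin{definition}
The orthant with label $\z\in\{0,1\}^n$ is
\[
\Orth(\z)=\{\bu\in\R^n:\ u_i>0\text{ if }z_i=1,\ \ u_i\leq 0\text{ if }z_i=0\}.
\]
The activation pattern $\bzeta\in\{0,1\}^N$ is the label of the orthant containing $(\h_1,\dots,\h_{L-1})$.
\end{definition}

\begin{definition}
For a fixed $\bzeta'=(\z_1,\dots,\z_{L-1})$ with $\z_\ell\in\{0,1\}^{n_\ell}$, the masked network computes $\g=(\g_1,\dots,\g_L)$ by
\begin{align}
\g_1=\W_1\x+\bb_1,\qquad \g_\ell=\W_\ell\,\diag[\z_{\ell-1}]\,\g_{\ell-1}+\bb_\ell\quad(2\leq\ell\leq L).\label{eq:mask}
\end{align}
\end{definition}

Every step of \eqref{eq:mask} is affine, so $\g=\lC_{\bzeta'}\x+\ld_{\bzeta'}$ for all $\x$. The blocks of $\lC_{\bzeta'}$ and $\ld_{\bzeta'}$ are $\C_1=\W_1$, $\bd_1=\bb_1$ and
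\begin{align}
\C_\ell=\W_\ell\,\diag[\z_{\ell-1}]\,\C_{\ell-1},\qquad \bd_\ell=\W_\ell\,\diag[\z_{\ell-1}]\,\bd_{\ell-1}+\bb_\ell.\label{eq:blocks}
\end{align}
Thus $\lC_{\bzeta'}$ and $\ld_{\bzeta'}$ are the arrays denoted $\lC^{(L)}_{\bzeta'}$ and $\ld^{(L)}_{\bzeta'}$ in \cite{cm}.

\textit{Example}: In a deep network, $\h$ and $\g$ need not have the same signs. Take two scalar hidden layers $h_1=x$ and $h_2=\relu(h_1)+1$, and the mask $\bzeta'=(1,1)$. At $x=-2$ we have $(h_1,h_2)=(-2,1)$ but $(g_1,g_2)=(-2,-1)$. In particular, the true pattern is not always found by flipping the bits of $\bzeta'$ whose constraints $\g$ violates, as the justification of \cite[Lemma 1]{cm} states. What has to be proved is that the hidden parts of $\h$ and $\g$ lie in the one orthant $\Orth(\bzeta')$ for the same inputs.

This fact is known. It is usually established by induction on depth, carrying along a region of the input space and the affine map valid on it; see \cite[Theorem 2]{singla} and \cite[Lemma 7]{hanin}. We instead treat the forward pass as one uniquely solvable system. That viewpoint is also known, from the abs-normal form of piecewise linear functions \cite{griewank} and the complementarity representation of ReLU networks \cite[Lemma 2]{aydinoglu}. Closest to our use of it are Bosca and Ghrist \cite[Proposition 3.4]{bosca}, who solve a triangular system for each frozen pattern and then argue layer by layer that only one pattern is self-consistent. Unique solvability plays a similar part in econometric models with switching regimes \cite{glm}. The idea of stacking the masked layers into one Gaussian vector is that of \cite{cm}. Our contribution is to combine these ideas into a shorter argument.

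\section{ReLU Networks as Systems of Equations}
\label{sec:main}
We write $\N(\bmu,\bSigma)$ for a Gaussian law, possibly singular, and $\N(\cdot\,;\bmu,\bSigma)$ for its density when $\bSigma$ is invertible. As in \cite{cm}, the input has law
\begin{align}
\x\sim\sum_{k=1}^K\alpha_k\,\N(\bmu_k,\bSigma_k),\label{eq:gmm}
\end{align}
with positive weights summing to one and positive definite $\bSigma_k$. The map $\x\mapsto\g$ sends the $k$th component to the Gaussian law $\gamma_{k,\bzeta'}=\N(\widetilde\bmu_{k,\bzeta'},\widetilde\bSigma_{k,\bzeta'})$ on $\R^N\times\R^{n_L}$, where
\[
\widetilde\bmu_{k,\bzeta'}=\lC_{\bzeta'}\bmu_k+\ld_{\bzeta'}=\begin{bmatrix}\m_u\\ \m_v\end{bmatrix},\qquad
\widetilde\bSigma_{k,\bzeta'}=\lC_{\bzeta'}\bSigma_k\lC_{\bzeta'}^{\top}=\begin{bmatrix}\bSigma_{uu}&\bSigma_{uv}\\ \bSigma_{vu}&\bSigma_{vv}\end{bmatrix}.
\]
The subscript $u$ marks the hidden coordinates and $v$ the output coordinates. The dependence of these blocks on $k$ and $\bzeta'$ is left implicit.

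\begin{proposition}\label{prop:joint}
For every $\bzeta'\in\{0,1\}^N$ and every Borel set $B\subseteq\R^{n_L}$,
\begin{align}
P(\bzeta=\bzeta',\ \y\in B)=\sum_{k=1}^K\alpha_k\,\gamma_{k,\bzeta'}\big(\Orth(\bzeta')\times B\big).\label{eq:joint}
\end{align}
\end{proposition}

\begin{proof}
Let $S=\Orth(\bzeta')\times B$, so that the left side is $P(\h\in S)$ and the right side is $P(\g\in S)$. Fix $\x$, and read \eqref{eq:net} and \eqref{eq:mask} as systems of equations for an unknown vector in $\R^{N+n_L}$. Their only solutions are $\h$ and $\g$ respectively, since each equation gives one block explicitly from the preceding one. On $S$ the two systems are identical, because $\relu(\bu)=\diag[\z]\bu$ for $\bu\in\Orth(\z)$. Hence
\[
\h\in S\iff\text{\eqref{eq:net} has a solution in }S\iff\text{\eqref{eq:mask} has a solution in }S\iff\g\in S.\qedhere
\]
\end{proof}

The only recursion in this proof is the one that defines a forward pass, and the two networks are never compared layer by layer. The equivalence holds for every input, so neurons whose value is exactly zero need no separate treatment. With $B=\R^{n_L}$, it says that $\x$ has pattern $\bzeta'$ exactly when $\C_\ell\x+\bd_\ell\in\Orth(\z_\ell)$ for all $\ell<L$. The polytope description \cite[Lemma 1]{cm}, with the sign of its offset corrected, is thus a by-product.

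\subsection{Function distribution}
The first marginal of \eqref{eq:joint} is the PMF of \cite[Proposition 1]{cm}, whose means and covariances are our $\m_u$ and $\bSigma_{uu}$.

\begin{proposition}\label{prop:pmf}
For every pattern, $P(\bzeta=\bzeta')=\sum_k\alpha_k\,\N(\m_u,\bSigma_{uu})\big(\Orth(\bzeta')\big)$. In particular, if $\bSigma_{uu}$ is invertible for each $k$, then
\[
P(\bzeta=\bzeta')=\sum_{k=1}^K\alpha_k\int_{\Orth(\bzeta')}\N(\bu;\m_u,\bSigma_{uu})\,d\bu.
\]
\end{proposition}

\begin{proof}
Take $B=\R^{n_L}$ in \eqref{eq:joint}.
\end{proof}

To find the probability that the network applies a given affine function, add these probabilities over the patterns whose pair $(\C_L,\bd_L)$ represents that function.

\subsection{Output distribution}
Let $\supp(\bzeta)$ be the set of patterns of positive probability. Summing \eqref{eq:joint} over it gives the second marginal,
\begin{align}
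P(\y\in B)=\sum_{\bzeta'\in\supp(\bzeta)}\sum_{k=1}^K\alpha_k\,\gamma_{k,\bzeta'}\big(\Orth(\bzeta')\times B\big).\label{eq:law}
\end{align}
This holds for every network. Written with densities, it is \cite[Proposition 3]{cm}.

\begin{proposition}\label{prop:pdf}
If $\widetilde\bSigma_{k,\bzeta'}$ is invertible for each $k$ and each $\bzeta'\in\supp(\bzeta)$, then $\y$ has density
\begin{align}
p_\y(\y)=\sum_{\bzeta'\in\supp(\bzeta)}\sum_{k=1}^K\alpha_k\int_{\Orth(\bzeta')}\N\left(\begin{bmatrix}\bu\\ \y\end{bmatrix};\widetilde\bmu_{k,\bzeta'},\widetilde\bSigma_{k,\bzeta'}\right)d\bu.\label{eq:pdf}
\end{align}
\end{proposition}

\begin{proof}
By Tonelli's theorem, the integral of the right side over any Borel set $B$ is the right side of \eqref{eq:law}.
\end{proof}

\section{Refining the Output Distribution}
\label{sec:beyond}

\subsection{Singular covariances}
The invertibility assumptions are more restrictive than they look. By \eqref{eq:blocks}, every row of $\lC_{\bzeta'}$ is a linear combination of rows of $\W_1$. So $\widetilde\bSigma_{k,\bzeta'}$ has rank at most $n_1$, however large the input dimension is. It follows that $\bSigma_{uu}$ is singular as soon as there are two hidden layers, and that $\widetilde\bSigma_{k,\bzeta'}$ is singular as soon as there is one.

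Read literally, then, the hypothesis of \eqref{eq:pdf} is never met, and the content of that formula lies in \eqref{eq:law}. To obtain a density, we interpret each integral in \eqref{eq:pdf} as a marginal density times a conditional orthant probability. When $\bSigma_{vv}$ is invertible, put
\[
\gamma_{k,\bzeta'}^{\,\y}=\N\big(\m_u+\bSigma_{uv}\bSigma_{vv}^{-1}(\y-\m_v),\ \bSigma_{uu}-\bSigma_{uv}\bSigma_{vv}^{-1}\bSigma_{vu}\big).
\]

\begin{proposition}\label{prop:singular}
The output has a Lebesgue density if and only if $\C_L$ has rank $n_L$ for every $\bzeta'\in\supp(\bzeta)$. In that case
\begin{align}
p_\y(\y)=\sum_{\bzeta'\in\supp(\bzeta)}\sum_{k=1}^K\alpha_k\,\N(\y;\m_v,\bSigma_{vv})\ \gamma_{k,\bzeta'}^{\,\y}\big(\Orth(\bzeta')\big).\label{eq:sun}
\end{align}
\end{proposition}

\begin{proof}
Under the rank condition, $\bSigma_{vv}=\C_L\bSigma_k\C_L^\top$ is invertible. If $(\bu,\bv)\sim\gamma_{k,\bzeta'}$, then $\bu-\bSigma_{uv}\bSigma_{vv}^{-1}\bv$ and $\bv$ are jointly Gaussian and uncorrelated, hence independent. The law of $\bu$ given $\bv=\y$ is therefore $\gamma^{\,\y}_{k,\bzeta'}$, and
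\[
\gamma_{k,\bzeta'}\big(\Orth(\bzeta')\times B\big)=\int_B\N(\y;\m_v,\bSigma_{vv})\ \gamma^{\,\y}_{k,\bzeta'}\big(\Orth(\bzeta')\big)\,d\y.
\]
Substituting this in \eqref{eq:law} gives \eqref{eq:sun}.

If the rank condition fails at some $\bzeta'\in\supp(\bzeta)$, the range $B$ of $\x\mapsto\C_L\x+\bd_L$ is a Lebesgue null set that always contains $\g_L$. Then \eqref{eq:joint} gives $P(\bzeta=\bzeta',\ \y\in B)=P(\bzeta=\bzeta')>0$, so there is no density.
\end{proof}

After normalization, the summands of \eqref{eq:sun} are Gaussian selection densities, also called unified skew-normal densities \cite{abg}, with a possibly singular selection covariance. The conditioning step is standard in that literature. That a rank-deficient region produces a singular law is also noted in \cite[Appendix E]{mylius}.

\subsection{Truncated Gaussians}
A truncated Gaussian is a Gaussian law, possibly singular, conditioned on a Borel set of positive probability. Let $\X_1,\dots,\X_M$ be a Borel partition of $\R^{n_0}$, and let $f(\x)=\A_i\x+\ba_i$ on $\X_i$. The proof of \cite[Proposition 2]{cm} concludes that $f(\x)$ is a mixture of $MK$ truncated Gaussians. It treats the conditions $\x\in\X_i$ and $\A_i\x+\ba_i\in f(\X_i)$ as equivalent, which they need not be when $\A_i$ has a nontrivial kernel. The statement survives in the following form.

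\begin{proposition}\label{prop:trunc}
Let $\x$ have law \eqref{eq:gmm}. Then $f(\x)$ is a mixture of at most countably many truncated Gaussians, and of at most $MK$ if every $\A_i$ is injective. Finitely many do not suffice in general, even for a network with one hidden layer and a standard Gaussian input.
\end{proposition}

\begin{proof}
Let $\x_k\sim\N(\bmu_k,\bSigma_k)$, and let $\eta_{ik}$ be the Gaussian law of $\A_i\x_k+\ba_i$. The law of $f(\x)$ is $\sum_{i,k}\alpha_k\nu_{ik}$, where
\[
\nu_{ik}(B)=P(\x_k\in\X_i,\ \A_i\x_k+\ba_i\in B)\leq\eta_{ik}(B).
\]
By the Radon--Nikodym theorem, $\nu_{ik}$ has a Borel density $w$ with respect to $\eta_{ik}$, with $0\leq w\leq1$. Expanding $w$ in binary gives Borel sets $E_j$ with $w=\sum_{j\geq1}2^{-j}\mathbf{1}_{E_j}$. Hence $\nu_{ik}=\sum_j2^{-j}\eta_{ik}(E_j)\,\eta_{ik}(\,\cdot\mid E_j)$, with null terms omitted, which proves the first claim. If $\A_i$ is injective, we can take $w=\mathbf{1}_{f(\X_i)}$, and one term suffices.

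For the last claim, let $\x$ be standard Gaussian in $\R^2$ and let
\[
y=\relu(x_1-x_2)+\relu(x_2)-\relu(-x_2)=\max(x_1,x_2).
\]
Write $\varphi$ and $\Phi$ for the standard normal density and CDF. Then $y$ has CDF $\Phi^2$ and density $2\varphi\Phi$. Suppose it were a finite mixture of truncated Gaussians. It has no atoms, so no component is singular, and $2\varphi\Phi=\sum_{j=1}^r c_j\varphi_j\mathbf{1}_{E_j}$ almost everywhere, for Gaussian densities $\varphi_j$, Borel sets $E_j$ and constants $c_j>0$.

The index set $\{j:t\in E_j\}$ takes finitely many values, so it equals some fixed $J$ for all $t$ in a set of positive measure. Almost everywhere on that set,
\[
\Phi(t)=\sum_{j\in J}e^{q_j(t)},\qquad q_j=\log\frac{c_j\varphi_j}{2\varphi},
\]
and each $q_j$ is a polynomial of degree at most two. Both sides are real analytic, so they agree on all of $\R$. Since $\Phi\leq1$, each $q_j$ is bounded above, and so it is constant or tends to $-\infty$ in both directions. The sum therefore has the same limit at $-\infty$ and at $+\infty$. This is a contradiction, because $\Phi$ has limits $0$ and $1$.
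\end{proof}

The density $2\varphi\Phi$ is a classical skew-normal density \cite{azzalini}, and it also serves as a check on \eqref{eq:sun}. The patterns with $x_1>x_2$ have output $x_1$ and together contribute $\varphi(y)P(x_2<y)=\varphi(y)\Phi(y)$. The others have output $x_2$ and contribute the same amount.

\section{Conclusion}
On the orthant of a pattern, a ReLU network and its masked copy obey the same equations, so one lands in a subset of that orthant exactly when the other does. This observation gives the joint law of pattern and output, and the two orthant formulas of Chaudhari and Moura are its marginals. Because the argument compares events and not densities, it holds at every depth and for all weights, including the singular cases that the original hypotheses exclude.

\begin{thebibliography}{99}

\bibitem{bibi} A.~Bibi, M.~Alfadly, and B.~Ghanem, ``Analytic expressions for probabilistic moments of PL-DNN with Gaussian input,'' in \emph{Proc. IEEE Conference on Computer Vision and Pattern Recognition}, 2018, pp.~9099--9107.

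\bibitem{wright} O.~Wright, Y.~Nakahira, and J.~M.~F. Moura, ``An analytic solution to covariance propagation in neural networks,'' in \emph{International Conference on Artificial Intelligence and Statistics}, 2024, pp.~4087--4095.

\bibitem{krapf} T.~Krapf, M.~Hagn, P.~Miethaner, A.~Schiller, L.~Luttner, and B.~Heinrich, ``Piecewise linear transformation -- propagating aleatoric uncertainty in neural networks,'' in \emph{Proc. AAAI Conference on Artificial Intelligence}, vol.~38, 2024, pp.~20456--20464.

\bibitem{kofnov} A.~Kofnov, D.~Kapla, E.~Bartocci, and E.~Bura, ``Exact upper and lower bounds for the output distribution of neural networks with random inputs,'' arXiv:2502.11672, 2025.

\bibitem{cm} S.~Chaudhari and J.~M.~F. Moura, ``ReLU networks as random functions: Their distribution in probability space,'' arXiv:2503.22082, 2025.

\bibitem{singla} S.~Singla and S.~Feizi, ``Robustness certificates against adversarial examples for ReLU networks,'' arXiv:1902.01235, 2019.

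\bibitem{hanin} B.~Hanin and D.~Rolnick, ``Deep ReLU networks have surprisingly few activation patterns,'' \emph{Advances in Neural Information Processing Systems}, vol.~32, 2019; arXiv:1906.00904.

\bibitem{griewank} A.~Griewank, J.-U. Bernt, M.~Radons, and T.~Streubel, ``Solving piecewise linear systems in abs-normal form,'' \emph{Linear Algebra and its Applications}, vol.~471, pp.~500--530, 2015.

\bibitem{aydinoglu} A.~Aydinoglu, M.~Fazlyab, M.~Morari, and M.~Posa, ``Stability analysis of complementarity systems with neural network controllers,'' arXiv:2011.07626, 2020.

\bibitem{bosca} V.~Bosca and R.~Ghrist, ``Neural networks as local-to-global computations,'' arXiv:2603.14831, 2026.

\bibitem{glm} C.~Gouri\'eroux, J.-J. Laffont, and A.~Monfort, ``Coherency conditions in simultaneous linear equation models with endogenous switching regimes,'' \emph{Econometrica}, vol.~48, no.~3, pp.~675--695, 1980.

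\bibitem{abg} R.~B. Arellano-Valle, M.~D. Branco, and M.~G. Genton, ``A unified view on skewed distributions arising from selections,'' \emph{Canadian Journal of Statistics}, vol.~34, no.~4, pp.~581--601, 2006.

\bibitem{mylius} J.~Mylius-Kroken, E.~Wetzer, A.~Ramezani-Kebrya, R.~Jenssen, and K.~K. Wickstr{\o}m, ``Intrinsic information-theoretic analysis of ReLU nets,'' arXiv:2610.36864, 2026.

\bibitem{azzalini} A.~Azzalini, ``A class of distributions which includes the normal ones,'' \emph{Scandinavian Journal of Statistics}, vol.~12, pp.~171--178, 1985.

\end{thebibliography}

\appendix
\section{Extension to Other Activations}
Suppose the activation equals $a_jt+c_j$ for $t\in I_j$, where the intervals $I_1,\dots,I_r$ partition $\R$. Let a pattern record the interval occupied by each hidden neuron, and let $\Orth(\bzeta')$ be the product of the intervals named by $\bzeta'$. In \eqref{eq:mask}, let each neuron apply the affine map belonging to its named interval. Then $\g$ is again affine in $\x$, and the two systems again coincide on $\Orth(\bzeta')\times B$, so the proof of Proposition~\ref{prop:joint} applies unchanged. This covers Leaky ReLU and the other activations considered in \cite[Appendix A]{cm}. It requires neither continuity nor distinct slopes.

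\end{document}
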